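# Learning the Base Measure of Hierarchical Species Sampling Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical species sampling mixture, groups of observations share information through a common base measure. This paper studies how fast that measure can be learned when the exchangeable partition acting within the groups is arbitrary. The answer is governed by the exponent $\kappa$ at which the probability that $n$ customers occupy boundedly many tables decays. Under a mild moment condition, Wasserstein accuracy $\varepsilon$ can be reached with polynomially many observations if and only if $\kappa$ is finite. For bounded densities in dimension $d\ge2$ and a class of partitions containing the usual priors, the optimal number of groups is $\varepsilon^{-(d+\kappa)+o(1)}$. The index is $0$ for Gnedin processes, $\theta+\sigma$ for Pitman–Yor processes, and infinite for normalized generalized gamma processes. The upper bounds are attained by the stationary distribution of a Markov chain built from the data, which does not require knowing the law of the partition.

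## 1 Introduction

Hierarchical random measures let several groups of observations borrow strength from each other. In the hierarchical species sampling models (HSSM) of Bassetti, Casarin and Rossini (2020),
$$
p_i\mid p_0\overset{iid}{\sim}SSrp(\mathfrak q,p_0),\quad i=1,\dots,I,\qquad p_0\sim SSrp(\mathfrak q_0,H_0),\tag{1}
$$
where $SSrp(\mathfrak q,H)$ is the species sampling random probability with exchangeable partition probability function (EPPF) $\mathfrak q$ and a possibly non-diffuse base measure $H$. Group $i$ is sampled from a mixture with mixing measure $p_i$. The class contains the hierarchical Dirichlet process (Teh et al., 2006), the hierarchical Pitman–Yor and Gnedin processes, and the hierarchical normalized random measures of Camerlenghi et al. (2019). All information shared between groups passes through $p_0$. It is therefore natural to compare these models by asking how much the data reveal about $p_0$.

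The theory of general HSSMs has mainly concerned the prior number of clusters (Bassetti et al., 2020; Favaro et al., 2025). Estimation of the base measure was studied by Nguyen (2016) for Dirichlet weights; see also the review by Nguyen and Wei (2026). Nguyen treats atomic base measures with finite or sparse support and leaves the non-atomic case open. For a Gaussian kernel and infinite support, his rates are slower than any power of the sample size. Do et al. (2025) treat Dirichlet weights on finitely many topics and point to other EPPFs as a possible extension. For the Pitman–Yor process, identities originating with Cifarelli and Regazzini (1990) recover the base measure from the exact law of the random mean and variance (Dolera and Favaro, 2026). Such identities are not available for a general EPPF.

In this paper we give upper and lower bounds valid for every EPPF with proper weights. Under a mild moment condition they characterize the models whose base measure can be learned at a polynomial rate. For the usual priors they give the exact exponent in dimension $d\ge2$. Pooling the groups and deconvolving a Gaussian kernel would give only a logarithmic rate (Dedecker and Michel, 2013).

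The relevant feature of the EPPF is the chance of seeing very few tables, rather than their typical number. Pitman–Yor and normalized generalized gamma partitions with the same discount both have order $n^\sigma$ tables, and the laws of their weights are mutually absolutely continuous. Yet the first allows a polynomial rate and the second does not.

Our estimator uses the groups whose mixing measure is almost finitely supported. Selecting these groups creates a bias that depends on both the EPPF and the base measure. We remove it through a detailed balance identity. Detecting atoms by non-negative polynomials is classical (Lindsay, 1989; Wu and Yang, 2020). Recovering a law from overlapping biased samples goes back to Vardi (1985), and Negahban et al. (2017) use an empirical Markov chain to aggregate pairwise comparisons. The lower bound uses the standard tools of moment matching and Assouad's lemma.

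The paper is organized as follows. Section 2 describes the model and the risk. Section 3 introduces two indices of an exchangeable partition and states the main results. Section 4 constructs the estimator, and Section 5 gives the lower bound. All proofs are in the Appendix.

## 2 Background material

### 2.1 Hierarchical species sampling mixtures

Let $\mathbb X\subset\mathbb R^d$ be the closed ball of diameter one centred at the origin. Let $q_1\ge q_2\ge\dots\ge0$ be the ranked weights attached to $\mathfrak q$ by Kingman's correspondence (Pitman, 2006). We assume $\sum_jq_j=1$ and set $R_J=\sum_{j>J}q_j$. The partition of $n$ customers into tables is $\Pi_n$, and $|\Pi_n|$ is its number of blocks.

Given a probability measure $G$ on $\mathbb X$, a draw from $SSrp(\mathfrak q,G)$ is $p=\sum_jq_j\delta_{Z_j}$, where the $Z_j$ are i.i.d. with law $G$ and independent of the weights. Conditionally on $p_0=G$, the data are
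$$
Y_{i,j}\mid p_i\overset{ind}{\sim}\int f(\cdot-x)\,p_i(dx),\quad j=1,\dots,n,\qquad p_i\overset{iid}{\sim}SSrp(\mathfrak q,G),\quad i=1,\dots,I.
$$
The kernel $f$ is a known density in the Schwartz class, for instance a Gaussian one. For a class $\mathcal C$ of base measures, the minimax risk in the Wasserstein distance $W_1$ is
$$
\mathcal R(I,n;\mathcal C)=\inf_{\hat G}\sup_{G\in\mathcal C}\mathbb E\,W_1(\hat G,G).
$$

### 2.2 Classes of base measures

Fix $c\in(0,1)$ and define the off-diagonal energy
$$
e_c(G)=\iint_{x\ne y}|x-y|^{-c}\,G(dx)\,G(dy).
$$
Let $\mathcal A_3$ be the set of probability measures on $\mathbb X$ with at most three support points. For $\Lambda\ge2$ we consider three classes:

- $\mathcal D_\Lambda$, the measures with a density bounded by $\Lambda$;
- $\mathcal E_\Lambda=\{G:e_c(G)\le\Lambda\}$;
- $\mathcal S_\Lambda=\{G\in\mathcal E_\Lambda:W_1(G,\mathcal A_3)\ge1/\Lambda\}$.

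The energy condition allows atoms. It holds for bounded densities, for finitely supported measures and for spike-and-slab measures with bounded slab. Under (1), $\mathbb E\,e_c(p_0)\le e_c(H_0)$ for every $\mathfrak q_0$, so it also holds for the random base measure of a HSSM whenever it holds for $H_0$.

**Definition 1.** A number $\beta\ge0$ is *achievable* for a family $\mathcal C=(\mathcal C_\Lambda)_{\Lambda\ge2}$ if there is $A<\infty$ such that
$$
\mathcal R\big(\lceil\Lambda^A\varepsilon^{-\beta}\rceil,\lceil(\Lambda/\varepsilon)^A\rceil;\mathcal C_\Lambda\big)\le\varepsilon\qquad\text{for all }\Lambda\ge2,\ \varepsilon\in(0,1).
$$
We denote by $\beta(\mathcal C)$ the infimum of the achievable numbers, with $\inf\emptyset=\infty$.

Thus $\beta(\mathcal C)<\infty$ means that an amount of data polynomial in $\Lambda/\varepsilon$ suffices. In that case $\beta(\mathcal C)$ is the optimal exponent of the number of groups.

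## 3 Learning rates for the base measure

### 3.1 Two indices of an exchangeable partition

**Definition 2.** With the convention $\log0=-\infty$, set
$$
\kappa=\inf_{J\ge1}\limsup_{n\to\infty}\frac{-\log\mathbb P\{|\Pi_n|\le J\}}{\log n},\qquad
\kappa_*=\inf_{J\ge1}\limsup_{u\downarrow0}\frac{\log\mathbb P\{q_J\le uq_1\}}{\log u}.
$$
The EPPF is *regular* if $\kappa_*=\kappa$.

**Proposition 1.** *For every EPPF,*
$$
\kappa_*\le\kappa=\inf_{J\ge1}\limsup_{u\downarrow0}\frac{\log\mathbb P\{R_J\le u\}}{\log u}.
$$
*Suppose that*
$$
\textstyle\sum_jq_j^s\ \text{ has finite moments of all orders for some }s\in(0,1).\tag{2}
$$
*Then $\kappa\le\kappa_*/(1-s)$, so the two indices are finite together.*

The following families are regular. Their indices are computed in Appendix A.1.

**Example 1 (Mixtures of finite mixtures).** If the number of positive weights is finite with positive probability, then $\kappa_*=\kappa=0$. This covers the models of Gnedin (2010) and of Miller and Harrison (2018).

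**Example 2 (Pitman–Yor partitions).** For $0<\sigma<1$ and $\theta>-\sigma$, one has $\kappa_*=\kappa=\theta+\sigma$.

**Example 3 (Normalized random measures).** Let the weights be the normalized jumps of a homogeneous completely random measure of infinite activity, whose total mass has all positive moments. Let $\bar\nu(x)$ be the expected number of jumps larger than $x$. If
$$
\bar\nu(x)/\log(1/x)\to\theta\in[0,\infty]\qquad\text{as }x\downarrow0,
$$
then $\kappa_*=\kappa=\theta$. For the Dirichlet process, $\theta$ is the concentration parameter. For the normalized generalized gamma process, with Lévy density proportional to $x^{-1-\sigma}e^{-x}$ and $0<\sigma<1$, both indices are infinite. The normalized inverse Gaussian process is the case $\sigma=1/2$.

### 3.2 Main results

**Proposition 2.** *For every EPPF,*
$$
\max(2,d+\kappa_*)\le\beta(\mathcal D)\le\begin{cases}d+\kappa,&d\ge2,\\2+2\kappa,&d=1.\end{cases}
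$$
*In particular, $\beta(\mathcal D)=d+\kappa$ for every regular EPPF and every $d\ge2$.*

The next result includes atomic and mixed base measures.

**Proposition 3.** *Let $d\ge1$. If $\kappa<\infty$, then*
$$
\beta(\mathcal E)<\infty\qquad\text{and}\qquad\beta(\mathcal S)\le\max(2,d)+(d+2)\kappa/c.
$$
*If $\kappa_*=\infty$, then $\beta(\mathcal E)=\infty$. Hence, if the EPPF is regular or satisfies (2), the following are equivalent:*

1. *$\beta(\mathcal E)<\infty$;*
2. *$\beta(\mathcal D)<\infty$;*
3. *there are $J$ and $C$ such that $\mathbb P\{|\Pi_n|\le J\}\ge n^{-C}$ for all large $n$.*

Definition 1 asks for polynomial dependence on $\Lambda$. For three of the families above, the exponent is also exact on a single fixed class.

**Corollary 1.** *Let $f$ be standard Gaussian. Fix $\Lambda\ge\Lambda_0:=2(2\sqrt d)^d$ and $a\ge6$, and set $\mathcal R_I=\mathcal R(I,\lceil I^a\rceil;\mathcal D_\Lambda)$. As $I\to\infty$:*

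1. *for mixtures of finite mixtures and $d\ge2$, $\mathcal R_I=I^{-1/d+o(1)}$;*
2. *for Pitman–Yor weights with $\sigma>0$ and $d\ge2$, $\mathcal R_I=I^{-1/(d+\theta+\sigma)+o(1)}$;*
3. *for normalized generalized gamma weights and $d\ge1$, $\mathcal R_I=I^{-o(1)}$.*

The upper bound also controls the posterior of a HSSM, whatever the top level of the hierarchy.

**Corollary 2.** *Assume $\kappa<\infty$ and $e_c(H_0)<\infty$. There are $C,s>0$, not depending on $\mathfrak q_0$, such that under (1), for all $I$ and $n$,*
$$
\mathbb E\int W_1(G,p_0)\,\mathbb P\{p_0\in dG\mid\boldsymbol Y\}\le C\min(I,n)^{-s}.
$$

**Remark 1.** The lower bounds hold when $\mathfrak q$ is known. They are minimax statements, and a particular top-level prior may have a smaller Bayes risk. The upper bounds use $\mathfrak q$ only through condition (5) below.

## 4 An estimator based on detailed balance

### 4.1 A symmetry of species sampling models

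Fix an integer $k$ and numbers $u\in(0,1)$ and $b>0$. For $y,z,z'\in\mathbb X$ define
$$
g_{y,z,z'}(x)=u^{-1}|x-y|^{2k}|x-z|^2|x-z'|^2,\qquad T_y(z,z')=\int g_{y,z,z'}\,dp,\qquad\chi(t)=(1+t)^{-b}.
$$
The weight $\chi(T_y(z,z'))$ selects groups whose mass lies near $y$, $z$ and $z'$. We call $y$ an *anchor*. The zero of high order at $y$ lets several large atoms lie near it without affecting the selection.

**Proposition 4.** *For every EPPF and every $G$,*
$$
\mathbb E\big[\chi(T_y(z,z'))\,p(dz)\big]=w_y(z,z')\,G(dz),\tag{3}
$$
*where*
$$
w_y(z,z')=\mathbb E\sum_jq_j\,\chi\Big(\sum_{i\ne j}q_i\,g_{y,z,z'}(Z_i)\Big)
$$
*is symmetric in $(z,z')$.*

A Markov chain that jumps from $z'$ to $dz$ at rate (3) is therefore reversible with respect to $G$, even though $w_y$ is unknown. This remains true after multiplying the rate by any symmetric function.

The rate can be approximated from finitely many moments of $p$. Given $(y,z')$, put
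$$
\ell(x)=|x-y|^{2k}|x-z'|^2,\qquad m=\int\ell\,dp,\qquad\mu=\frac1m\int x\,\ell(x)\,p(dx),\qquad V=\min_zT_y(z,z').
$$
When $m=0$, $\mu$ is an arbitrary point of $\mathbb X$. Then
$$
T_y(z,z')=V+m|z-\mu|^2/u.\tag{4}
$$
In a selected group, the measure $\ell\,p$ is typically close to $m\delta_\mu$.

### 4.2 The estimator

Assume that, for some $J$, $\kappa'>0$ and $u_0>0$,
$$
\mathbb P\{R_J\le u\}\ge u^{\kappa'}\qquad\text{for }0<u\le u_0.\tag{5}
$$
By Proposition 1, this can be arranged for every $\kappa'>\kappa$. Let
$$
\gamma=\begin{cases}1&\text{for }\mathcal D_\Lambda\text{ with }d\ge2,\\ 1/2&\text{for }\mathcal D_\Lambda\text{ with }d=1,\\ c/(d+2)&\text{for }\mathcal S_\Lambda,\end{cases}
$$
and set
$$
r=u^{1/(2k)},\qquad\tau=u^\gamma,\qquad C_0=2\kappa'+(d+1)J+1,\qquad b=C_0J+2k(\kappa'+4).
$$
A $t$-net means a maximal $t$-separated subset of $\mathbb X$. The estimator is computed in three steps.

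**(S1)** In each group, estimate the moments of $p_i$ of degree at most $2k+4$ by unbiased sample averages. These exist because convolution with $f$ acts invertibly on polynomials of bounded degree. Project the estimate onto the convex set of moment vectors of probability measures on $\mathbb X$. All statistics below are computed from the projected moments.

**(S2)** Using the first half of the groups, let $\mathcal Y$ consist of the points $y$ of an $(r/2)$-net at which the average of $\big(1-r^{-2}\int|x-y|^2p_i(dx)\big)_+$ is at least $2r^{C_0}$.

**(S3)** Let $\mathcal Z$ be a $u^{\kappa'+4}$-net, and let $\hat N_y(z,z')$ be the average of $\chi(T_y(z,z'))$ over the second half of the groups. For each $z'\in\mathcal Z$, each $y\in\mathcal Y$ and each of these groups, introduce a jump from $z'$ to the point $z\in\mathcal Z$ nearest to $\mu$, at rate
$$
|z'-y|^{2k}\,\frac{(m-\tau)_+\,\chi(V)}{\hat N_y(z,z')}.
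$$
Average the rates over groups and sum them over $y$. Let $\hat G$ be a stationary distribution of this finite Markov chain.

**Proposition 5.** *Assume (5). There is $C_1=C_1(d,J,\kappa')$ such that, for every sufficiently large $k$, there is $A$ with the following property. If*
$$
u\le\Lambda^{-A},\qquad I\ge u^{-\kappa'-\gamma\max(2,d)},\qquad n\ge Iu^{-2\kappa'-10},
$$
*then, for every $G$ in the class corresponding to $\gamma$,*
$$
\mathbb P\big\{W_1(\hat G,G)>u^{\gamma-C_1/k}\big\}\le u.
$$

## 5 Lower bounds

A sample of polynomial size reveals only a limited number of moments of $p_i$. If many weights exceed $h^{1-\eta}q_1$, their atoms smooth the law of these moments enough to hide the features of $G$ at scale $h$. Each remaining group is worth only a few direct draws from $G$. The next result makes this precise.

**Proposition 6.** *Fix $\eta\in(0,1)$ and $E\ge1$. Consider either of the following settings:*

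1. *$\Lambda=2h^{-\eta d}$, and $J$ is a suitable constant depending on $(\eta,E,d)$;*
2. *$f$ is standard Gaussian, $\Lambda=\Lambda_0$, and $J=\lceil(\log(1/h))^{C}\rceil$ for a suitable $C=C(d)$.*

*Let $h$ be sufficiently small, with $1/h$ an integer. Let $0<\alpha\le h^\eta$ and $I,n\le h^{-E}$. Then, for every EPPF, the condition*
$$
IJ\alpha^2h^d\,\mathbb P\{q_J\le h^{1-\eta}q_1\}\le1/100\tag{6}
$$
*implies $\mathcal R(I,n;\mathcal D_\Lambda)\ge\alpha h^{1+2\eta}$.*

## 6 Conclusions

The bottom-level EPPF of a HSSM determines how much the groups can reveal about their common base measure. Polynomial learning depends on a lower tail of the number of tables, and priors with the same growth of that number can behave in opposite ways.

Some questions remain open here. Our bounds do not match when $d=1$ and $0<\kappa<\infty$, or when $\kappa_*<\kappa$. We have not optimized the group size $n$. Finally, Corollary 2 averages over the prior and does not give posterior contraction at every fixed base measure.

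## A Proofs of the results in the paper

### A.1 Proofs of the results in Section 3

In this subsection, *negligible* means smaller than every power of $u$, or of $1/n$.

**Proof of Proposition 1.** For $n\ge2$,
$$
\mathbb P\{|\Pi_n|\le J\}\ge\mathbb E(1-R_J)^n\ge\tfrac14\,\mathbb P\{R_J\le1/n\}.
$$
Conversely, while at most $J$ tables are occupied, each customer opens a new one with conditional probability at least $R_J$. Given the weights, the probability of $\{|\Pi_n|\le J\}$ is thus at most that of $\{\mathrm{Bin}(n,R_J)\le J\}$. For every $\eta>0$ this gives $\mathbb P\{|\Pi_n|\le J\}\le\mathbb P\{R_J\le n^{\eta-1}\}$ up to a negligible term. The formula for $\kappa$ follows.

If $R_J\le u\le1/2$, then $q_1\ge1/(2J)$ and $q_{J+1}\le2Juq_1$. Hence $\kappa_*\le\kappa$.

Finally, $R_J\le q_J^{1-s}\sum_jq_j^s$. Under (2), it follows that $\mathbb P\{q_J\le uq_1\}\le\mathbb P\{R_J\le u^{1-s-\eta}\}$ up to a negligible term. This proves the last claim. ∎

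**Proof of the claims in Examples 1–3.** Example 1 is immediate. In the other two, write $\Delta_1\ge\Delta_2\ge\dots$ for the jumps and $\Delta$ for their sum. For $0<t<1$,
$$
\{q_J\le uq_1\}\subset\{\Delta>u^{-t}\}\cup\{\Delta_J\le u^{1-t}\}.\tag{7}
$$

In Example 3, the first event on the right is negligible. The second has probability $\mathbb P\{\mathrm{Poisson}(\bar\nu(u^{1-t}))<J\}$. Letting $t\downarrow0$ gives $\kappa_*\ge\theta$.

If $\theta<\infty$, fix $x_0$ with $\bar\nu(x_0)>0$. With probability $\bar\nu(x_0)e^{-\bar\nu(u)}=u^{\theta+o(1)}$, there is exactly one jump above $u$ and it exceeds $x_0$. The sum of the jumps below $u$ is independent of this event, and its mean is at most $\int_0^u\bar\nu\le Cu\log(1/u)$. Markov's inequality and Proposition 1 give $\kappa\le\theta$.

In Example 2, $\mathbb P\{|\Pi_n|=1\}=(1-\sigma)_{n-1}/(1+\theta)_{n-1}$, which gives $\kappa\le\theta+\sigma$. The weights are normalized $\sigma$-stable jumps under the change of measure proportional to $\Delta^{-\theta}$ (Pitman and Yor, 1997). The stable density is $O(x^{-1-\sigma})$, so the first event in (7) has probability $O(u^{t(\theta+\sigma)})$. The second is negligible under the stable law. It remains so after the change of measure, by Hölder's inequality. Letting $t\uparrow1$ gives $\kappa_*\ge\theta+\sigma$.

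For stable and generalized gamma jumps, $\bar\nu(x)$ grows as a power of $1/x$. The second event in (7) then stays negligible when $J$ is a power of $\log(1/u)$. Hence, in these two families, for every $C$ and every $\kappa'<\kappa$,
$$
\mathbb P\{q_J\le uq_1\}\le u^{\kappa'}\qquad\text{for all small }u\text{ and all }J\le(\log(1/u))^C.\tag{8}
$$
∎

**Proof of Proposition 2.** *Upper bound.* Let $\kappa'>\kappa$ and $0<\eta<\gamma$. Apply Proposition 5 with $C_1/k\le\eta$ and
$$
u=\min\{\Lambda^{-A},(\varepsilon/2)^{1/(\gamma-\eta)}\}.
$$
Since $W_1\le1$, the risk is at most $\varepsilon$. Letting $\eta\downarrow0$ and $\kappa'\downarrow\kappa$ bounds the exponent by $\max(2,d)+\kappa/\gamma$. This also proves the bound on $\beta(\mathcal S)$ in Proposition 3.

*Lower bound.* Suppose $\beta$ is achievable with constant $A$. In setting 1 of Proposition 6, take $\varepsilon=\alpha h^{1+2\eta}/2$ and take $I,n$ as in Definition 1. When $\alpha$ is a fixed power of $h$, we have $I,n\le h^{-E}$ for some $E$. We obtain a contradiction as soon as (6) holds for arbitrarily small $h$.

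First let $\beta<d+\kappa'$, where $\kappa'=0$ or $0<\kappa'<\kappa_*$. Take $\alpha=h^\eta$, with $\eta$ so small that
$$
\eta dA+\beta(1+3\eta)<d+(1-\eta)\kappa'.
$$
By the definition of $\kappa_*$, the probability in (6) is $O(h^{(1-\eta)\kappa'})$ along a sequence of reciprocals of integers. Thus (6) holds along that sequence.

If instead $\beta<2$, take $\eta=1/2$ and $\alpha=h^t$ with $t$ large. Then $I\alpha^2\to0$, and (6) holds again. ∎

**Proof of Proposition 3.** Since $\mathcal D_\Lambda\subset\mathcal E_{C\Lambda}$, it remains to prove that $\kappa<\infty$ implies $\beta(\mathcal E)<\infty$. Put
$$
\Omega(G)=\min_{z_1,z_2,z_3\in\mathbb X}\int\prod_{l=1}^3|x-z_l|^2\,G(dx).
$$
This is a Lipschitz function, with some constant $C$, of the moments of degree at most six. Moreover,
$$
W_1(G,\mathcal A_3)^6\le\Omega(G)\le W_1(G,\mathcal A_3).
$$
From one observation in each of $O(t^{-2}\varepsilon^{-1})$ groups, construct a probability measure $\tilde G$ on $\mathbb X$ for which these moments are within $t$ of those of $G$, with probability at least $1-\varepsilon$.

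If $\Omega(\tilde G)\ge(C+1)t$, then $G\in\mathcal S_{\max(\Lambda,1/t)}$, and we use the estimator for that class.

Otherwise, $G$ and $\tilde G$ are within $O(t^{1/6})$ of two elements of $\mathcal A_3$, whose moments differ by $O(t^{1/6})$. Two elements of $\mathcal A_3$ with equal moments coincide, since polynomials of degree five interpolate at any six points. We now use Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7): if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set and $F_2=0$ implies $F_1=0$, then $|F_1|^N\le C'|F_2|$ for some $N,C'$. Apply it to $W_1$ and the moment distance, as functions of the atoms and weights. It gives $W_1(G,\tilde G)\le C''t^s$ for some $s>0$, and we output $\tilde G$.

Choosing $t=(\varepsilon/C'')^{1/s}$ gives risk $O(\varepsilon)$ with polynomial sample sizes. ∎

**Proof of Corollary 1.** For the upper bounds, take $u=I^{-1/(d+\kappa')}$ in Proposition 5. The condition on $n$ holds because $(2\kappa'+10)/(\kappa'+d)\le5$.

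For the lower bounds, use setting 2 of Proposition 6 with $\alpha=h^\eta$ and $1/h=\lceil I^{1/(d+(1-\eta)\kappa')}\rceil$. Take $\kappa'=0$ in case 1, and any $\kappa'\in(0,\kappa)$ in cases 2 and 3, where (8) applies. The left side of (6) is then at most $Jh^{2\eta}\to0$. Let $\eta\downarrow0$ and $\kappa'\to\kappa$. ∎

**Proof of Corollary 2.** Apply Proposition 3 with $\Lambda=1/\varepsilon$. By Markov's inequality, $\mathbb P\{p_0\notin\mathcal E_\Lambda\}\le\varepsilon\,e_c(H_0)$. Hence $\mathbb E\,W_1(\hat G,p_0)\le C\varepsilon$ once $\min(I,n)$ exceeds a fixed power of $1/\varepsilon$. A posterior draw has the same joint law with the data as $p_0$. The triangle inequality concludes the proof. ∎

### A.2 Proofs of the results in Section 4

**Proof of Proposition 4.** Since $g_{y,z,z'}(z)=0$, for bounded $\psi$ we have
$$
\int\psi(z)\,\chi(T_y(z,z'))\,p(dz)=\sum_jq_j\,\psi(Z_j)\,\chi\Big(\sum_{i\ne j}q_i\,g_{y,Z_j,z'}(Z_i)\Big).
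$$
Take expectations, using that $Z_j$ is independent of the weights and the other atoms. Symmetry follows from $g_{y,z,z'}=g_{y,z',z}$. ∎

**Proof of Proposition 5.** We write $x\lesssim x'$ if $x\le r^{-C}x'$, where $C$ depends on $(d,J,\kappa')$ and **not on $k$**. We must show $W_1(\hat G,G)\lesssim\tau$.

We take $k$ large enough that each of the finitely many quantities $r^{-C}\tau$ below is small. We then take $A$ large. As a result, $\log(1/u)$ and the constants and powers of $\Lambda$ that occur, including those depending on $k$, are at most $1/r$.

By Chebyshev's inequality, with probability at least $1-u/4$, all moment vectors in (S1) are accurate to within $u^{\kappa'+4}$.

*Step 1: separated sets and anchors.* In each class, $\delta_0=W_1(G,\mathcal A_3)$ is bounded below by a power of $1/\Lambda$. Given at most three points, the set at distance at least $\delta_0/2$ from them has mass at least $\delta_0/2$. Cover this set by $O(\delta_0^{-d})$ balls of radius $\delta_0/8$ centred in it, and choose the heaviest. Iterating gives sets $E_1,\dots,E_4$ with mutual distances at least $2\rho$ and with $G(E_l)\ge\rho$, where $\rho$ is a power of $1/\Lambda$. For any three points, one of these sets is at distance at least $\rho$ from all three.

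Let $\pi(y)=\mathbb E\big(1-r^{-2}\int|x-y|^2dp\big)_+$. Then
$$
\tfrac12\,\mathbb P\{R_J\le r^2/4\}\,G(B(y,r/2))^J\le\pi(y)\le G(B(y,r)).
$$
For each $l$, some net point $y$ satisfies $G(B(y,r/2)\cap E_l)\ge r^{d+1}$, and hence $\pi(y)\ge3r^{C_0}$. By Hoeffding's inequality, outside a further event of probability $u/4$, all averages in (S2) are within $r^{C_0}$ of $\pi(y)$. Therefore:

- $G(B(y,r))\ge r^{C_0}$ for every $y\in\mathcal Y$;
- $\mathcal Y$ contains three points at mutual distance at least $\rho$;
- $|\mathcal Y|\lesssim1$.

We condition on the first half of the groups and assume these properties.

*Step 2: estimates for the selection.* Fix $y\in\mathcal Y$ and $z'\in\mathbb X$, and drop them from the notation. Put $N(z)=\mathbb E\chi(T(z))$. For a set $S$ of indices, let $T^S(z)$ be $T(z)$ with the atoms indexed by $S$ omitted. Write $\mathbb E_q$ for expectation given the weights.

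We have $g\le1$ on $B(y,r)$. If the atoms indexed by $S$ lie in this ball, then $T\le T^S+1$. For $|S|\le2$ this gives
$$
\mathbb E_q\chi(T^S(z))\le2^br^{-2C_0}\,\mathbb E_q\chi(T(z))\lesssim\mathbb E_q\chi(T(z)).\tag{9}
$$
If $R_J\le u$ and $Z_1,\dots,Z_J\in B(y,r)$, then $T\le2$. Together with (9), this gives
$$
u^{\kappa'}\lesssim3^{-b}r^{C_0J}u^{\kappa'}\le N(z)\le w(z)\lesssim N(z),\qquad r^b\lesssim u^4\min_zN(z).\tag{10}
$$

Put $a_j=\min(1,q_j/u)$ and $\bar a=\sum_ja_j$. By Step 1,
$$
V\ge\rho^{2k+4}\min_l\sum_ja_j\mathbf 1\{Z_j\in E_l\}.
$$
Given the weights, each sum is at least $\rho\bar a/2$ except with probability $e^{-\rho\bar a/8}$, by Chernoff's bound. Hence $\mathbb E_q\chi(V)\le2r^b$ when $\bar a>r^{-2}$.

Call a term *exceptional* if $\bar a>r^{-2}$ or if the argument of $\chi$ in it exceeds $1/r$. By (9) and (10), the exceptional part of the expectation of $\chi(V)$, or of $\chi(T^S(z))$ with $|S|\le2$, is $\lesssim u^4\min N$.

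Finally, let $T^S(z)\le3/r$, let $i\notin S$, and put $t_i=|Z_i-z|$. Then $q_i\ell(Z_i)t_i^2\le3u/r$. Considering $q_i\ge u$ and $q_i<u$ separately, and using $t_i\le1$, we obtain
$$
q_i\ell(Z_i)\lesssim a_i\min(1,u/t_i^2).\tag{11}
$$

*Step 3: regularity.* We claim that $\log N$ and $\log w$ are $(1/\lambda)$-Lipschitz, where $\lambda=r^C\sqrt u$ for $\mathcal S_\Lambda$ and $\lambda=r^C$ for $\mathcal D_\Lambda$.

By Minkowski's inequality, $\sqrt{1+T^S(z)}$ is $u^{-1/2}$-Lipschitz. Hence $\log\chi(T^S(z))$ is $2bu^{-1/2}$-Lipschitz, which proves the first case.

For densities, let $|S|\le1$ and use
$$
|\nabla_z\chi(T^S(z))|\le\frac{2b}u\,\chi(T^S(z))\sum_{i\notin S}q_i\ell(Z_i)\,t_i.
$$
The exceptional part has expectation $\lesssim u^3N(z)$. By (11), the rest is
$$
\lesssim\mathbf 1\{\bar a\le r^{-2}\}\sum_{i\notin S}a_i\,\chi(T^{S\cup\{i\}}(z))\,\min(t_i/u,1/t_i).
$$
For a bounded density, $\mathbb E\min(t_i/u,1/t_i)\lesssim1$ uniformly in $z$. By (9), the conditional expectation of the display is $\lesssim\mathbb E_q\chi(T(z))$. Taking $S=\emptyset$ gives $|\nabla N|\lesssim N$. Taking $S=\{j\}$ and averaging with weights $q_j$ gives $|\nabla w|\lesssim N\le w$. This proves the claim. By symmetry, it also holds in $z'$.

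*Step 4: the bias.* Put $h(z)=\chi(T(z))/N(z)$ and $X=(m-\tau)_+h(\mu)$. We show that, if $|\psi|\le1$ and $\psi$ is $(1/\lambda)$-Lipschitz, then
$$
\Big|\mathbb E[X\psi(\mu)]-\int\psi\,\ell\,\frac wN\,dG\Big|\lesssim\tau.\tag{12}
$$
By Proposition 4, the integral equals $\mathbb E\int\psi\ell h\,dp$. Let $\vartheta=(1-\tau/m)_+$, with $\vartheta=0$ if $m=0$. Then
$$
X\psi(\mu)-\int\psi\ell h\,dp=\vartheta\int\big[(\psi h)(\mu)-(\psi h)(z)\big]\ell(z)\,p(dz)-(1-\vartheta)\int\psi\ell h\,dp.\tag{13}
$$
In the bounds that follow, exceptional terms contribute $\lesssim u^4$, and we discard them.

Since $q_j\ell(Z_j)\le m$ and $\tau\ge u$, we have $(1-\vartheta)q_j\ell(Z_j)\le\min(q_j,\tau)\le\tau a_j$. By (9), the last term of (13) has expected modulus $\lesssim\tau$.

The first term vanishes unless $m\ge\tau$. In that case,
$$
q_j\ell(Z_j)/m\le a_j\qquad\text{for all }j.\tag{14}
$$
By (4) and Step 3, its modulus is
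$$
\lesssim\int\big(h(\mu)+h(z)\big)\,e(z)\,\ell(z)\,p(dz),\qquad e(z)=\min\Big\{1,\ \frac{|z-\mu|}\lambda+\frac{m|z-\mu|^2}u\Big\}.\tag{15}
$$

Define $\Theta(t)=\min(1,u/t^2)(1+t/\lambda)$ for $t>0$, and $\Theta(0)=0$. Put
$$
B_j=\sum_{i\ne j}a_i\,\Theta(|Z_i-Z_j|).
$$
Suppose $T(Z_j)\le3/r$, and set
$$
M_0=\int_{x\ne Z_j}\ell\,dp,\qquad M_1=\int|x-Z_j|\,\ell\,dp.
$$
Then $m|\mu-Z_j|\le M_1$, and $M_1^2\le uT(Z_j)M_0$ by the Cauchy–Schwarz inequality. Using (11),
$$
m\,e(Z_j)\le M_1/\lambda+T(Z_j)M_0\lesssim B_j,\qquad\int e\,\ell\,dp\le m\,e(Z_j)+M_0\lesssim B_j.\tag{16}
$$
By (14), the part of (15) containing $h(z)$ is therefore $\lesssim\sum_ja_jB_jh(Z_j)$.

For the part containing $h(\mu)$, we may assume $V\le1/r$. Let
$$
\mathcal J=\{j:m|Z_j-\mu|^2\le2uV\}.
$$
Since $\int|z-\mu|^2\ell\,dp=uV$, Markov's inequality and (14) give $\sum_{j\in\mathcal J}a_j\ge1/2$. For $j\in\mathcal J$ we have $T(Z_j)\le3V$ and $|Z_j-\mu|\le t_0:=\sqrt{2u/(r\tau)}$.

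Let $\mathcal V(z)$ consist of $z$ and the points of a fixed $\lambda$-net within distance $t_0+\lambda$ of $z$. For $j\in\mathcal J$, the point $\zeta\in\mathcal V(Z_j)$ nearest to $\mu$ satisfies $|\zeta-\mu|\le\min(\lambda,|Z_j-\mu|)$. Hence $N(\zeta)\le3N(\mu)$ and $T(\zeta)\le3V$, so that $h(\mu)\lesssim h(\zeta)$. Average (16) over $j\in\mathcal J$ with weights $a_j$. Both parts of (15) are then
$$
\lesssim\sum_{i\ne j}a_ia_j\,\Theta(|Z_i-Z_j|)\sum_{\zeta\in\mathcal V(Z_j)}\frac{\chi(T^{\{i,j\}}(\zeta))}{N(\zeta)}.
$$
Condition on the weights and on $(Z_i,Z_j)$, apply (9), and use $\bar a\le r^{-2}$. The expectation is
$$
\lesssim\big(1+\lambda^{-1}\sqrt{u/\tau}\big)^d\iint\Theta(|x-z|)\,G(dx)\,G(dz).
$$
For $\mathcal D_\Lambda$, the first factor is $\lesssim1$. The integral is $\lesssim u$ if $d\ge2$, and $\lesssim\sqrt u$ if $d=1$. For $\mathcal S_\Lambda$, we have $\Theta(t)\lesssim\min(1,\sqrt u/t)\le(\sqrt u/t)^c$, so the product is $\lesssim\tau^{-d/2}u^{c/2}=\tau$. This proves (12).

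*Step 5: the exact chain.* Restore $y$ and $z'$, and define
$$
K(z,z')=\sum_{y\in\mathcal Y}|z-y|^{2k}|z'-y|^{2k}|z-z'|^2\,\frac{w_y(z,z')}{N_y(z,z')},
$$
$$
\mathcal LF(z')=\int\big(F(z)-F(z')\big)K(z,z')\,G(dz).
$$
The kernel $K$ is symmetric, with Lipschitz constant $\lesssim1/\lambda$. For any two points, some anchor is at distance at least $\rho/2$ from both. By (10),
$$
|z-z'|^2\lesssim K(z,z')\lesssim1.
$$
Thus $O(z)=\int K(x,z)\,G(dx)$ satisfies $1\lesssim O\lesssim1$ everywhere on $\mathbb X$.

Given $z$ and $z'$, choose $E_l$ at distance at least $\rho$ from both. Averaging over $x\in E_l$ gives
$$
(F(z)-F(z'))^2\le2\rho^{-3}\int\big[(F(z)-F(x))^2|z-x|^2+(F(z')-F(x))^2|z'-x|^2\big]G(dx).
$$
Integrating against $G\otimes G$ yields $\mathrm{Var}_G(F)\lesssim-\int F\,\mathcal LF\,dG$. The bounded self-adjoint operator $\mathcal L$ is therefore invertible on the mean-zero subspace of $L^2(G)$, with inverse of norm $\lesssim1$.

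Let $\varphi$ be 1-Lipschitz with $\int\varphi\,dG=0$. Solve $\mathcal LF=\varphi$ with $\|F\|_{L^2(G)}\lesssim1$, and choose the version
$$
F(z)=\frac{\int K(x,z)F(x)\,G(dx)-\varphi(z)}{O(z)}.\tag{17}
$$
The equation now holds everywhere. Moreover, $|F|\lesssim1$, and $F$ has Lipschitz constant $\lesssim1/\lambda$. If $\hat{\mathcal L}$ is the generator in (S3), stationarity gives $\int\hat{\mathcal L}F\,d\hat G=0$. Hence
$$
\Big|\int\varphi\,d\hat G\Big|\le\max_{z'\in\mathcal Z}\big|\mathcal LF(z')-\hat{\mathcal L}F(z')\big|.\tag{18}
$$

*Step 6: the sampling error.* For now, use the true moments and the true $N$, and do not round $\mu$. For fixed $(y,z')$, let $\nu$ be the average of $X\delta_\mu$ over the second half of the groups, minus its expectation. By (10) and (12), $0\le X\lesssim u^{-\kappa'}$ and $\mathbb EX\lesssim1$.

Put $I'=Iu^{\kappa'}\ge\tau^{-\max(2,d)}$. For a fixed $\psi$ with $|\psi|\lesssim1$, Bernstein's inequality gives
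$$
\Big|\int\psi\,d\nu\Big|\lesssim\Big(\frac{\mathbb E[X|\psi(\mu)|]}{I'}\Big)^{1/2}+\frac1{I'}
$$
except with probability $2e^{-1/r}$. Apply it, for all $y\in\mathcal Y$ and $z'\in\mathcal Z$, to the following functions:

- the constant $1$;
- $K(x,\cdot)/O$, for $x\in\mathcal Z$;
- $\mathbf 1_Q/O$, for dyadic cubes $Q$ of side between $\tau$ and $1$.

Bernstein's inequality also gives $|\hat N_y/N_y-1|\lesssim\tau$ on $\mathcal Z^2$. The number of inequalities is polynomial in $1/u$, so all hold with probability at least $1-u/2$.

On this event, $\nu$ has total variation $\lesssim1$. Approximate $\varphi$ successively by functions constant on dyadic cubes. By the Cauchy–Schwarz inequality, uniformly in $\varphi$,
$$
\Big|\int\frac\varphi O\,d\nu\Big|\lesssim\tau+\sum_{l\ge0:\,2^{-l}\ge\tau}2^{-l}\Big(\frac{2^{ld/2}}{\sqrt{I'}}+\frac{2^{ld}}{I'}\Big)\lesssim\tau.
$$
The bound for $K(x,\cdot)/O$ extends to all $x\in\mathbb X$ by Lipschitz continuity. Thus (17) gives $\big|\int(F-F(z'))\,d\nu\big|\lesssim\tau$. Together with (12), this bounds the right side of (18) by a quantity $\lesssim\tau$ for the idealized chain.

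It remains to return to the actual chain. The function $(m-\tau)_+\chi(V)(F(\mu)-F(z'))/N(\mu)$ has Lipschitz constant $\lesssim u^{-\kappa'-2}$, both in $\mu$ and in the moment vector. The function $\chi(T)$ has Lipschitz constant $\lesssim1/u$ in the moment vector. Estimating the moments and rounding $\mu$ therefore contribute $\lesssim u^2$. Replacing $N$ by $\hat N$ contributes $\lesssim\tau$. Taking the supremum over $\varphi$ in (18) gives $W_1(\hat G,G)\lesssim\tau$. ∎

### A.3 Proof of the result in Section 5

**Proof of Proposition 6.** Put $B=3E$. In setting 1, let $\delta=h^\eta$ and $k=\lceil B/\eta\rceil$. In setting 2, let $\delta=1/(2\sqrt d)$ and $k=\lceil\log(1/h)\rceil$. We construct base measures on $[0,1]^d$ and map them into $\mathbb X$ by $x\mapsto\delta x$. Exponents denoted by $C$ depend only on $d$.

Let $\mathbf e(x)\in\mathbb R^D$ list an $L^2[0,1]^d$-orthonormal basis of the mean-zero polynomials of degree at most $k$. Thus $D\le(k+1)^d$. Put
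$$
E'=B+(B+1)(D+2),\qquad L=\lceil4E'/\eta\rceil.
$$

*Step 1: the base measures.* Let $v(x)$ be the Legendre polynomial of degree $L+1$ in $x_1$, shifted to $[0,1]$. Then $|v|\le1$, $\int v^2=1/(2L+3)$, and $v$ is orthogonal to all polynomials of degree at most $L$.

Divide $[0,1]^d$ into cubes $Q$ of side $h$, and let $v_Q$ be the rescaled copy of $v$ supported on $Q$. For signs $\omega=(\omega_Q)$, let $G_\omega$ have density
$$
1+\alpha\sum_Q\omega_Qv_Q.
$$
Its image in $\mathbb X$ belongs to $\mathcal D_\Lambda$.

The function $v(x)\prod_lx_l(1-x_l)$ vanishes on the boundary of the unit cube and has Lipschitz constant at most $L^C$. Its integral against $v$ is at least $L^{-C}$. Use signed, rescaled copies of it as test functions. The images of $G_\omega$ and $G_{\omega'}$ are then at $W_1$ distance at least
$$
\delta\alpha h^{d+1}L^{-C}\,\#\{Q:\omega_Q\ne\omega'_Q\}.\tag{19}
$$

*Step 2: the characteristic function of one atom.* Let $\phi_\omega(t)=\int e^{it\cdot\mathbf e}\,dG_\omega$, and define $\phi_0$ in the same way for the uniform law. Then $|\phi_\omega-\phi_0|\le h^\eta$.

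Write $P=t\cdot\mathbf e$, so that $\|P\|_2=|t|$. We use the classical polynomial inequalities of Nikolskii, Markov and Bernstein in two forms. On the unit cube, differentiation increases the sup norm of a polynomial of degree $k$ by at most a factor $2k^2$. On a complex $k^{-2}$-neighbourhood of the cube, $|P|+|\nabla P|\le k^C|t|$.

At high frequencies, we claim that a suitable $J$ satisfies
$$
\max\big(|\phi_0(t)|,|\phi_\omega(t)|\big)^J\le h^{E'}\qquad\text{if }|t|\ge h^{-\eta/2}.\tag{20}
$$
In setting 1, van der Corput's estimate for polynomial phases gives $|\phi_0(t)|\le C_{k,d}|t|^{-1/k}$ (Stein and Wainger, 2001, Proposition 2.1). Thus $J=\lceil4kE'/\eta\rceil$ works.

In setting 2, let $S=\max_l\sup|\partial_lP|$. For $|t|\ge1$, Poincaré's inequality bounds $S$ below by a positive constant. By Markov's inequality, there is a subcube of side of order $k^{-2}$ on which one partial derivative has modulus between $S/2$ and $S$. Integrating in that direction gives $\int(1-\cos(P-s))\ge k^{-C}$ for every real $s$. Hence $|\phi_0(t)|\le1-k^{-C}$. Since $E'=O(k^d)$, (20) holds for $J$ of the stated form.

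At low frequencies, we claim that
$$
|\phi_\omega(t)-\phi_0(t)|\le4|t|\,h^{E'}\qquad\text{if }|t|\le h^{\eta/2-1}.\tag{21}
$$
Fix $x_Q\in Q$. For $x\in Q$ and complex $s$ with $|s|\le h^{-\eta/4}$,
$$
\big|P(x_Q+s(x-x_Q))-P(x_Q)\big|\le k^C|t|\,h^{1-\eta/4}\le\min(1,|t|).
$$
By Cauchy's estimates, $e^{iP}$ differs on $Q$ from its Taylor polynomial of degree $L$ by at most $4|t|h^{\eta L/4}$. That polynomial is orthogonal to $v_Q$, which proves (21).

*Step 3: replacing most atoms.* Let
$$
M=\sum_jq_j\,\mathbf e(Z_j),\qquad\tilde M=M+h^B\zeta,
$$
where $\zeta$ is an independent standard Gaussian vector. Define a *hybrid* model as follows. The atom $Z_j$ has law $G_\omega$ if $j\le J$ and $q_J\le h^{1-\eta}q_1$. Otherwise it is uniform.

Given the weights, let $\Phi$ and $\Phi^\circ$ be the characteristic functions of $M$ in the original and hybrid models. If $q_J|t|\ge h^{-\eta/2}$, both have modulus at most $h^{E'}$, by (20). Otherwise, every replaced atom has $q_j\le h^{\eta-1}q_J$, so (21) applies at frequency $q_jt$. Telescoping the products and using $\sum_jq_j=1$ gives, in both cases,
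$$
|\Phi(t)-\Phi^\circ(t)|\le4(1+|t|)\,h^{E'}.
$$
By Fourier inversion, the two conditional densities of $\tilde M$ differ uniformly by at most $4h^{E'-BD}(1+\sqrt D\,h^{-B})$. Both laws put mass $1-o(h^B)$ on the centred cube of side $1/h$. By the choice of $E'$, their total variation distance is $O(h^B)$, uniformly in the weights.

*Step 4: comparison of the experiments.* Let $\omega$ and $\omega'$ differ in one coordinate. Then $\mathrm{KL}(G_\omega\|G_{\omega'})\le8\alpha^2h^d$. The divergence between the two hybrid models for $I$ groups is therefore at most
$$
8IJ\alpha^2h^d\,\mathbb P\{q_J\le h^{1-\eta}q_1\}\le0.08.
$$
By Pinsker's inequality and Step 3, the original laws of $(\tilde M_1,\dots,\tilde M_I)$ are at total variation distance at most $1/5+o(1)$.

Let $p,p'$ be probability measures on $[0,1]^d$, with moment vectors $M,M'$. Their integrals of any monomial of degree at most $k$ differ by at most $|M-M'|$. Taylor's formula in $L^1$ gives
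$$
\Big\|\int f(\cdot-\delta x)\,(p-p')(dx)\Big\|_1=O\big(|M-M'|+h^B\big).\tag{22}
$$
In setting 1, $k$ is fixed and the remainder is $O(\delta^{k+1})$. In setting 2, a derivative of order $j$ of the Gaussian density in a unit direction has $L^1$ norm at most $\sqrt{j!}$. The $L^1$ norms of the Taylor coefficients are then summable uniformly in $k$, and the remainder is at most $2((k+1)!)^{-1/2}=o(h^B)$.

Couple the vectors $(\tilde M_i)$ maximally under $\omega$ and $\omega'$. Extend the coupling to the mixing measures through their conditional laws. When the vectors agree, $|M_i-M_i'|\le h^B(|\zeta_i|+|\zeta_i'|)$. By (22), the laws of the observations are at total variation distance at most
$$
1/5+o(1)+O\big(In\sqrt D\,h^B\big)\le1/2.
$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the following. If parameters indexed by $\{-1,1\}^N$ are separated by $s$ times the Hamming distance, and neighbouring laws are within $1/2$ in total variation, then the minimax risk is at least $Ns/8$. With $N=h^{-d}$ and (19), we obtain
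$$
\mathcal R(I,n;\mathcal D_\Lambda)\ge\delta\alpha hL^{-C}/8\ge\alpha h^{1+2\eta}
$$
for all sufficiently small $h$. ∎
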